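# Short proofs for the competitive uncapacitated lot-sizing game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carvalho, Pedroso, Telha and Van Vyve classified the complexity of pure Nash equilibria in two cases of a game that combines lot-sizing with linear Cournot markets. We give a simpler, self-contained proof of their classification.

With a single period and positive set-up costs, finding an equilibrium whose producers have maximum total value is weakly NP-hard. Our reduction has one player per item of a Subset Sum instance and no auxiliary players. With any number of periods and no variable or inventory costs, an equilibrium of an $m$-player game is obtained from one $m\times m$ assignment of players to ranks.

For completeness, we include the known arguments for existence under non-negative costs and for finding one single-period equilibrium. We also show that the game is potential when prices are affine, but need not be when they are truncated at zero.

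**Keywords:** Cournot competition; Lot-sizing problem; Nash equilibria; Assignment problem.

## 1 Introduction

**The lot-sizing game.** Several firms sell one good over $T$ periods. A firm pays a set-up cost and a variable cost whenever it produces, and it may store the good for later sale. In each period, the price falls linearly with total sales until it reaches zero. Set-up costs make each firm's problem non-convex, so the usual methods for Cournot markets do not apply.

**The result to be proved.** Carvalho et al. [4] study the pure Nash equilibria (pNE) of this uncapacitated lot-sizing game (ULSG). They do not single out one theorem, so we take their main result to be the whole classification announced in their abstract. For $m$ players, non-negative costs and free storage, it has four parts.

- **(a)** A pNE exists, and can be found by maximizing a potential function of the game with untruncated prices.
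- **(b)** If $T=1$, a pNE can be computed in $O(m\log m)$ operations.
- **(c)** If $T=1$ and set-up costs are positive, deciding whether the producers of some pNE reach a given total value is NP-complete. For integer variable costs, the best value can be computed in pseudo-polynomial time.
- **(d)** If all variable costs are zero, a pNE can be computed in polynomial time, for any $T$.

**Contributions and organization of the paper.** Most of the work in [4] goes into (c) and (d), and our contribution is a simpler proof of each.

For (c), the reduction in [4] uses dummy players, an upper bound player and large penalties to fix the price and the number of producers. We give all the players the same break-even price. The equilibrium conditions then impose a knapsack constraint by themselves.

For (d), the proof in [4] describes the structure of best responses, passes to an auxiliary finite game and then to a congestion game, and finally builds a flow network. We assign each player a rank and let her choose her production period as if that rank were the number of sellers in every market. The players then interact only through the requirement that ranks be distinct.

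The short arguments for (a) and (b) are essentially known and are included to make the proof complete. The reference to untruncated prices in (a) is not explicit in [4], but Example 1 shows that it is necessary.

Section 2 reviews related work, Section 3 defines the game, and Section 4 gives the one calculation that we use repeatedly. Section 5 proves (a), Section 6 proves (b) and (c), and Section 7 proves (d). Section 8 concludes.

## 2 Literature Review

The model originates with Pedroso and Smeers [13]. The closest work is [4], whose statements we number as in the technical report. We know of no other proofs of (c) and (d). Carvalho, Lodi and Pedroso [3] later used the game to test general equilibrium algorithms. Hajiaghayi and Mahdavi [9] classify the complexity of network Cournot games with convex costs, a setting that excludes set-up costs.

Potentials for linear Cournot markets go back to Slade [15] and Monderer and Shapley [12]; the one in [4] is derived from Ui [16]. The function $\Psi$ of Section 7 is Rosenthal's potential [14], which [4] also uses. Fabrikant et al. [7] optimize Rosenthal's potential by minimum cost flow in symmetric network congestion games, and Del Pia et al. [5] treat totally unimodular strategy sets. Bilò et al. [1] use a different matching construction for symmetric games whose strategies have at most two resources.

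We borrow the idea of assigning players to ranks from scheduling. Horn [10] and Bruno et al. [2] minimize total completion time by assigning jobs to positions on machines.

## 3 Preliminaries

**The game model.** The players are $M=\{1,\dots,m\}$. Market $t\in\{1,\dots,T\}$ has rational parameters $a_t,b_t>0$. Player $p$ has set-up costs $F_t^p$ and variable costs $C_t^p$, which are non-negative integers.

A strategy $z^p$ consists of set-ups $y_t^p\in\{0,1\}$ and non-negative production $x_t^p$, inventory $h_t^p$ and sales $q_t^p$, subject to

$$x_t^p+h_{t-1}^p=h_t^p+q_t^p,\qquad x_t^p\le By_t^p,\qquad h_0^p=h_T^p=0 .$$

The constant $B\ge\sum_t a_t/b_t$ is large enough for every plan constructed below. Write $Q_t=\sum_p q_t^p$ and $\alpha^+=\max(\alpha,0)$. The utility of player $p$ is

$$\Pi^p=\sum_{t=1}^T(a_t-b_tQ_t)^+q_t^p-\mathrm{cost}^p,\qquad \mathrm{cost}^p=\sum_{t=1}^T\left(C_t^px_t^p+F_t^py_t^p\right).$$

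Starting production in period $T+1$ means staying out of the game, and we set $F_{T+1}^p=0$.

**Game theory background.** A profile is a pNE if no player can increase her utility by changing only her own strategy. A *potential* is a real function of the profile that strictly increases under every such profitable change. It is *exact* if every unilateral change alters it by the same amount as the deviating player's utility.

**Computational background.** We use two classical results.

- SUBSET SUM is NP-complete [8]. It asks, given positive integers $w_1,\dots,w_m$ and $K$, whether some subset of the $w_p$ has sum $K$.
- Given a rational $m\times m$ matrix $G$, a bijection $p\mapsto k_p$ maximizing $\sum_pG(p,k_p)$ can be found in $O(m^3)$ operations [6, 11]. This is the *assignment problem*, a special minimum cost flow problem.

Running times count arithmetic operations and comparisons on rationals of polynomial length.

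## 4 Basic Properties

Suppose that a player's opponents sell a total of $R$ in a market with parameters $a,b$. She then faces the price $(d-bq)^+$, where $d=a-bR$. The following lemma is all that we need about best responses.

**Lemma 1.** *For $b>0$, $c\ge0$ and real $d$,*

$$\max_{q\ge0}\ \big((d-bq)^+-c\big)\,q=\frac{\big((d-c)^+\big)^2}{4b},$$

*and the maximum is attained at $q=(d-c)^+/(2b)$.*

**Proof.** If $d-bq\le0$, the objective is at most zero. Otherwise it equals $(d-c-bq)q$, which is at most the right-hand side. The stated quantity gives equality. □

## 5 Existence of Equilibria

Let $\widetilde\Pi^p$ be the utility obtained by using the price $a_t-b_tQ_t$ without truncation, and define

$$\Phi=\sum_{t=1}^T\Big[a_tQ_t-\frac{b_t}{2}\Big(Q_t^2+\sum_{p}(q_t^p)^2\Big)\Big]-\sum_p\mathrm{cost}^p .$$

This is the function of [4, Proposition 5]. In this form it is a linear function minus a weighted sum of squares, so its concavity needs no eigenvalue computation.

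**Theorem 1.** *The function $\Phi$ is an exact potential for the utilities $\widetilde\Pi^p$. It attains its maximum, and every maximizer is a pNE of the ULSG.*

**Proof.** Write $Q_t=q_t^p+R_t$. The terms of $\Phi$ that involve player $p$ add up to

$$\sum_t(a_t-b_tR_t-b_tq_t^p)\,q_t^p-\mathrm{cost}^p=\widetilde\Pi^p,$$

which proves the first claim. The set of profiles is non-empty and compact, so the continuous function $\Phi$ has a maximizer $\bar z$.

Consider a deviation $z^p$ from $\bar z$. In each period whose untruncated price is negative, cancel the sales of $p$, together with the production and storage of those units. These sales earned nothing under $\Pi^p$, and cancelling them raises no cost. The resulting feasible strategy $\hat z^p$ therefore satisfies

$$\Pi^p(z^p,\bar z^{-p})\le\widetilde\Pi^p(\hat z^p,\bar z^{-p})\le\widetilde\Pi^p(\bar z)\le\Pi^p(\bar z).\qquad\square$$

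The potential property in [4] has to be read as in Theorem 1, because the game with truncated prices may have no potential at all.

**Example 1.** Take $m=T=2$, $a_t=400$, $b_t=100$, and all set-up and variable costs equal to 1. Each player produces her sales in the period in which she sells them. Start from $q^1=(1,0)$ and $q^2=(0,1)$, and make three moves.

1. Player 1 moves to $(2,4)$, raising her revenue from 300 to 400.
2. Player 2 moves to $(1,0)$, raising her revenue from 0 to 100.
3. Player 1 moves to $(0,1)$, raising her revenue from 200 to 300.

None of these plans costs more than 8, so each move is profitable. We have reached the initial profile with the periods exchanged. The three mirrored moves complete a cycle of profitable deviations, which rules out a potential.

## 6 Single Period Case

Let $T=1$ and omit the period index. For $S\subseteq M$ and $p\in M$, put

$$P(S)=\frac{a+\sum_{i\in S}C^i}{|S|+1},\qquad L_p=C^p+\sqrt{bF^p},\qquad U_p=C^p+2\sqrt{bF^p}.$$

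Comparisons between these numbers take a constant number of rational operations, by squaring at most twice. Call $S$ *stable* if

$$P(S)\ge L_p\ \text{ for all }p\in S,\qquad P(S)\le U_p\ \text{ for all }p\notin S. \tag{1}$$

These are the equilibrium conditions of [4], which we now derive.

**Lemma 2.** *If $S$ is stable, there is a pNE in which each $p\in S$ sets up and sells $(P(S)-C^p)/b$, while the other players stay out. If all set-up costs are positive, the stable sets are exactly the sets of producers in pNE.*

**Proof.** Let $S$ be stable and write $P=P(S)$. The stated quantities are non-negative and sum to $(a-P)/b$, so the price is $P$.

A player $p\in S$ faces $d=2P-C^p$. By Lemma 1, her quantity is optimal once she has set up. Her utility is $(P-C^p)^2/b-F^p\ge0$, so she gains nothing by leaving. A player $p\notin S$ faces $d=P$ and earns at most $((P-C^p)^+)^2/(4b)-F^p\le0$ by entering. Hence the profile is a pNE.

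Now let all $F^p$ be positive. Then $L_p>C^p$, so the producers in the profile above are exactly the members of $S$.

Conversely, take a pNE with price $P$ and set of producers $S$. Each $p\in S$ has non-negative utility, so $P>C^p\ge0$, and her first-order condition reads $bq^p=P-C^p$. Summing over $S$ gives $P=P(S)$, which also holds if $S$ is empty. Non-negative utility gives $P\ge L_p$ for $p\in S$. Since entry is unprofitable, Lemma 1 gives $P\le U_p$ for $p\notin S$. □

One stable set is found by the greedy rule of [4], from which we omit an optional step.

**Algorithm 1**

1. Number the players so that $L_1\le\dots\le L_m$, and set $S=\emptyset$.
2. For $p=1,\dots,m$, add $p$ to $S$ if $P(S)>U_p$.

**Theorem 2.** *For $T=1$, Algorithm 1 finds a stable set, and hence a pNE, in $O(m\log m)$ operations.*

**Proof.** When $p$ is added to $S$,

$$P(S\cup\{p\})-C^p=\frac{|S|+1}{|S|+2}\,\big(P(S)-C^p\big).$$

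The factor lies in $[1/2,1)$, and $P(S)-C^p>2\sqrt{bF^p}$. So the price falls, but remains at least $L_p$, which is the largest $L_i$ among the players added so far. This preserves the first condition in (1). A rejected player satisfies the second condition when she is rejected, and continues to satisfy it as the price falls. Sorting dominates the running time. □

We turn to the problem of choosing among equilibria, as posed in [4].

**Problem:** 1P-LSG-OPT.

**Instance:** A single-period ULSG, integer values $v^1,\dots,v^m$, and a rational $V>0$.

**Question:** Is there a stable set $S$ with $\sum_{p\in S}v^p\ge V$?

**Theorem 3.** *1P-LSG-OPT is NP-complete, even when $b=1$ and all costs and values are positive integers.*

**Proof.** Conditions (1) can be checked in polynomial time, so the problem is in NP.

Given a SUBSET SUM instance $w_1,\dots,w_m,K$, let $\lambda=1+\max_pw_p$ and set

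$$b=1,\qquad a=\lambda+K,\qquad C^p=\lambda-w_p,\qquad F^p=w_p^2,\qquad v^p=w_p,\qquad V=K .$$

Write $w(S)=\sum_{p\in S}w_p$. Then

$$L_p=\lambda,\qquad U_p=\lambda+w_p,\qquad P(S)=\lambda+\frac{K-w(S)}{|S|+1}.$$

We claim that $S$ is a stable set of value at least $K$ if and only if $w(S)=K$.

(Proof of if). If $w(S)=K$, then $P(S)=\lambda$, so (1) holds, and the value of $S$ is $K$.

(Proof of only if). A set with $w(S)\ge K$ is non-empty. If it is stable, then $P(S)\ge\lambda$, which means $w(S)\le K$. □

The hardness is only weak. The dynamic program of [4] can be simplified by first fixing the position of the price among the thresholds. This also saves a factor of $m$ in the running time.

**Theorem 4.** *For $T=1$ and integer variable costs, a stable set of maximum value can be found in $O\big(m^3(1+\sum_pC^p)\big)$ operations.*

**Proof.** The thresholds $L_p,U_p$ split the real line into at most $4m+1$ cells, each a point or an open interval. Fix a cell $I$. For prices $P\in I$, the truth of $P\ge L_p$ ("$p$ may be in") and of $P\le U_p$ ("$p$ may be out") depends only on $I$.

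Let $H(k,l,c)$ be the largest value of a set $S\subseteq\{1,\dots,k\}$ that respects these permissions for players $1,\dots,k$ and has $|S|=l$ and $\sum_{p\in S}C^p=c$. It is $-\infty$ if there is no such set, and $H(0,0,0)=0$. For $k\ge1$,

$$H(k,l,c)=\max\begin{cases}H(k-1,\,l-1,\,c-C^k)+v^k&\text{if }k\text{ may be in},\\ H(k-1,\,l,\,c)&\text{if }k\text{ may be out}.\end{cases}$$

The best stable set with price in $I$ has value $\max\{H(m,l,c):(a+c)/(l+1)\in I\}$, and backtracking recovers it. Each cell requires a table with $O(m^2(1+\sum_pC^p))$ entries. □

By Lemma 2, Theorems 3 and 4 prove (c).

## 7 Reduction to an Assignment Problem

In this section $T$ is arbitrary and all variable costs are zero. If $k$ players each sell $a_t/(b_t(k+1))$ in market $t$, each of them receives

$$r_t(k)=\frac{a_t^2}{b_t(k+1)^2},$$

which decreases with $k$. For a *rank* $k\in\{1,\dots,m\}$ and a *start* $\sigma\in\{1,\dots,T+1\}$, define

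$$g^p(k,\sigma)=\sum_{t=\sigma}^Tr_t(k)-F_\sigma^p .$$

This is what player $p$ would earn by setting up in period $\sigma$ if every market from then on had $k$ sellers. It does not depend on the opponents' strategies.

**Algorithm 2**

1. Compute $G(p,k)=\max_\sigma g^p(k,\sigma)$ for every player $p$ and rank $k$.
2. Find a bijection $p\mapsto k_p$ maximizing $\sum_pG(p,k_p)$, and let $s_p$ be a start attaining $G(p,k_p)$.
3. Put $n_t=|\{p:s_p\le t\}|$. Player $p$ sells $a_t/(b_t(n_t+1))$ in each period $t\ge s_p$, and produces all of it in period $s_p$.

**Theorem 5.** *If all variable costs are zero, Algorithm 2 computes a pNE of the ULSG. It solves one assignment problem, and takes $O(m^2T+m^3)$ operations in total.*

**Proof.** For a vector of starts $\sigma=(\sigma_1,\dots,\sigma_m)$, let $n_t(\sigma)=|\{p:\sigma_p\le t\}|$ and

$$\Psi(\sigma)=\sum_{t=1}^T\sum_{k=1}^{n_t(\sigma)}r_t(k)-\sum_pF^p_{\sigma_p}.$$

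*The starts $s$ maximize $\Psi$.* For every bijection $p\mapsto\kappa_p$ from players to ranks,

$$\sum_pg^p(\kappa_p,\sigma_p)=\sum_{t=1}^T\ \sum_{p:\,\sigma_p\le t}r_t(\kappa_p)-\sum_pF^p_{\sigma_p}\ \le\ \Psi(\sigma), \tag{2}$$

because the players in market $t$ have distinct ranks and $r_t$ is decreasing. Ranking the players in order of their starts gives equality in all the markets at once. Steps 1 and 2 maximize the left-hand side of (2) over both ranks and starts. Hence $s$ maximizes $\Psi$.

*No deviation is profitable.* Fix a player $p$, and let $j_t$ be the number of her opponents $i$ with $s_i\le t$. For a start $\tau$, put

$$u(\tau)=\sum_{t=\tau}^Tr_t(j_t+1)-F^p_\tau .$$

Her utility in the computed profile is $u(s_p)$. The difference $\Psi(\tau,s_{-p})-u(\tau)$ does not depend on $\tau$, so $s_p$ maximizes $u$.

Now take any strategy of $p$, and let $\tau$ be its first set-up period, with $\tau=T+1$ if there is none. She sells nothing before $\tau$ and pays at least $F_\tau^p$. Since $n_t\le j_t+1$, each of her $j_t$ opponents in market $t$ sells at least $a_t/(b_t(j_t+2))$. She therefore faces

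$$d\le a_t-\frac{j_ta_t}{j_t+2}=\frac{2a_t}{j_t+2}.$$

By Lemma 1, her revenue in that market is at most $a_t^2/(b_t(j_t+2)^2)=r_t(j_t+1)$. Her utility is thus at most $u(\tau)\le u(s_p)$.

Finally, Step 1 takes $O(m^2T)$ operations using suffix sums, Step 2 takes $O(m^3)$, and Step 3 takes $O(mT)$. □

An assignment problem is a minimum cost flow problem, so this also gives [4, Theorem 5] in its original form.

## 8 Conclusions and open problems

The two substantial parts of the classification in [4] each follow from one observation. In a single period, a common break-even price turns the equilibrium conditions into a knapsack constraint. Without variable costs, the sets of sellers are nested over time, so one ranking of the players serves every market. Table 1 compares the proofs.

| Result | Proof in [4] | Proof here |
|---|---|---|
| NP-completeness, $T=1$ | $2m$ players for $m$ items, with dummies, an upper bound player and penalties | $m$ players and one formula for the price |
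| Optimal pNE, $T=1$, $F>0$, integer $C$ | Five-index table, $O(m^4\sum_p C^p)$ | Three-index table per cell, $O(m^3(1+\sum_p C^p))$ |
| One pNE, $C=0$ | Best-response structure, auxiliary game, congestion game, network with $2m(T+1)$ arcs | Inequality (2), Lemma 1 and an $m\times m$ assignment |

*Table 1: Comparison of the proofs.*

We do not settle the two questions raised in [4]: whether a pNE can be computed in polynomial time for general costs and horizon, and whether an optimal pNE can be found efficiently when there are no variable costs. The ranking argument does not extend directly to general costs, because a seller's revenue then depends on who her opponents are as well as on their number.
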